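\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[utf8]{inputenc}
\usepackage[round]{natbib}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{The smallest possible cost of an exact confidence interval for a binomial proportion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
The expected length of the Clopper--Pearson interval for a binomial proportion $p$ exceeds that of the standard approximate intervals by $n^{-1}+O(n^{-3/2})$. We determine how much of this cost is forced by exact coverage. For the exact Sterne, Blaker and likelihood ratio intervals we show that the cost is $(2n)^{-1}$ plus an explicit oscillating term, and we prove that no exact method can lower the constant $1/2$ throughout any range of $p$. The lower bound comes from a three-term expansion of the smallest mean length under an arbitrary smooth prior. We also find the minimax expected length of exact intervals to second order. With $z$ denoting the normal quantile, it is $zn^{-1/2}+\Lambda(z\sqrt n)n^{-1}+o(n^{-1})$, where $\Lambda$ is a continuous, non-constant periodic function with values in $[-z,1-z)$. At the usual confidence levels, an exact interval can therefore guarantee a small expected length with fewer observations than the Wilson, Jeffreys and Agresti--Coull intervals need.
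\\[1.5mm] {\bf Keywords:} Asymptotic expansion; binomial distribution; exact confidence interval; expected length; minimax; sample size determination.
\end{abstract}

\section{Introduction}
A confidence interval for a binomial proportion $p$ is called \emph{exact} if its coverage probability never falls below the nominal level $1-\alpha$. The \emph{approximate} intervals that are usually recommended give up this guarantee in return for being shorter. To choose between the two kinds, one needs to know how much length the guarantee costs.

For the most common exact interval, that of \citet{cp}, the answer was given by \citet{th}. Building on the expansions of \citet{bcd}, he showed that its expected length exceeds that of the Wilson, Jeffreys and Agresti--Coull intervals by $n^{-1}+O(n^{-3/2})$. About $2/d$ additional observations are thus needed to reach an expected length $d$. \citet{tz} later showed that the Clopper--Pearson interval is the shortest among equal-tailed intervals.

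Shorter exact intervals exist if the two tails are not controlled separately \citep{st,cr,bs,ca,bl}. The minimisation of average length has also been studied by \citet{sd}, by \citet{gl} under prior information, and by \citet{mtn} for multinomial data. Minimax expected length was studied for restricted location parameters by \citet{ehs}, and shortest fixed-width intervals by \citet{bc}. This literature provides characterisations, algorithms and numerical comparisons for a given $n$. Our aim is to find the counterpart of Thulin's expansion for the best exact methods.

The first contribution is an expansion of the expected length of the Sterne, Blaker and exact likelihood ratio intervals at a given $p$. Apart from an explicit oscillation, these intervals halve the cost of the Clopper--Pearson interval, both in length and in sample size.

The second contribution is a pair of sharp results for the class of all exact methods. One gives the smallest mean length under any smooth prior, and implies that the halved cost cannot be reduced further on any range of $p$. The other gives the smallest possible maximum expected length, including the term of order $n^{-1}$.

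Section \ref{methods} describes the methods, Section \ref{tests} treats the three test-based intervals and Section \ref{shortest} contains the optimality results. Section \ref{disc} discusses their interpretation and limitations. The proofs are collected in an appendix.

\section{Binomial confidence methods}\label{methods}

\subsection{Exact confidence sets}
Let $X\sim Bin(n,p)$ and $q=1-p$. The level $\alpha\in(0,1)$ is fixed, $\Phi$ and $\phi$ are the standard normal distribution function and density, and $z=\Phi^{-1}(1-\alpha/2)$. We write $\|s\|$ for the distance from $s$ to the nearest integer, and
\[
g(s)=\lceil s\rceil-s\in[0,1).
\]
A confidence set $C$ is a family of Borel sets $C(0),\ldots,C(n)\subset[0,1]$; randomisation is not allowed. Its length $|C(x)|$ is Lebesgue measure, and its acceptance regions are $A(t)=\{x:t\in C(x)\}$. It is exact if $P_t(X\in A(t))\geq1-\alpha$ for every $t\in[0,1]$.

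\subsection{The Clopper--Pearson interval and approximate intervals}
The Clopper--Pearson interval consists of those $t$ for which both $P_t(X\leq x)$ and $P_t(X\geq x)$ exceed $\alpha/2$. By \citet[Theorem 2]{th}, its length satisfies, for fixed $p\in(0,1)$,
\begin{equation}\label{cplen}
E_p(L_{CP})=2zn^{-1/2}(pq)^{1/2}+n^{-1}+O(n^{-3/2}).
\end{equation}
If $L_A$ is the length of the Wilson, Jeffreys or Agresti--Coull interval, then by \citet[Theorem 7]{bcd},
\begin{equation}\label{alen}
E_p(L_A)=2zn^{-1/2}(pq)^{1/2}+O(n^{-3/2}).
\end{equation}
Both papers also give the $n^{-3/2}$-terms. We use (\ref{cplen}) and (\ref{alen}) only for comparisons.

\subsection{Other exact intervals}\label{other}
Any function $T_t(x)$ measuring the agreement between $x$ and $t$ gives exact acceptance regions
\[
A(t)=\big\{x:P_t\big(T_t(X)\leq T_t(x)\big)>\alpha\big\}.
\]
We consider three standard choices.

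\emph{The Sterne interval.} Here $T_t(x)=P_t(X=x)$ \citep{st}.

\emph{The Blaker interval.} Here $T_t(x)=\min\{P_t(X\leq x),P_t(X\geq x)\}$. This interval is nested in $\alpha$ and lies inside the Clopper--Pearson interval \citep{bl}.

\emph{The exact likelihood ratio interval.} Here $T_t(x)=P_t(X=x)/P_{x/n}(X=x)$.

The set $\{t:x\in A(t)\}$ can have gaps, and the interval is defined as its convex hull. Our results apply both to the set and to the interval.

\section{Test-based intervals}\label{tests}

\subsection{Expected length}
Let $L_T$ be the length of any of the sets or intervals of Section \ref{other}. For $p\neq1/2$ define
\begin{equation}\label{psi}
\Psi_n(p)=\frac12+\sum_{k=1}^\infty\frac{e^{-2\pi^2k^2z^2(q-p)^2}}{\pi k}\cos\big(2\pi kz^2(q-p)\big)\sin\big(4\pi kz\sqrt{npq}\big).
\end{equation}

\begin{theorem}\label{thm1}
As $n\to\infty$, uniformly for $p$ in compact subsets of $(0,1)\setminus\{1/2\}$,
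\begin{equation}\label{tlen}
E_p(L_T)=2zn^{-1/2}(pq)^{1/2}+\Psi_n(p)\,n^{-1}+O(n^{-3/2}).
\end{equation}
For $p=1/2$, provided that $z\sqrt n$ is not an integer,
\[
E_{1/2}(L_T)=\lceil z\sqrt n\rceil\,n^{-1}+O\big(n^{-3/2}/\|z\sqrt n\|\big).
\]
\end{theorem}

The difference between (\ref{cplen}) and (\ref{tlen}) comes from rounding. An acceptance region needs about $2z\sqrt{npq}$ points. The Clopper--Pearson method rounds outwards in each tail, which adds one point on average. The other methods round only the total, which adds half a point.

By (\ref{psi}), $|\Psi_n(p)-1/2|\leq\varepsilon(p)$, where $\varepsilon(p)=\sum_{k\geq1}(\pi k)^{-1}e^{-2\pi^2k^2z^2(q-p)^2}$. At the 95\,\% level, $\varepsilon(p)<0.016$ if $|p-1/2|\geq0.1$ and $\varepsilon(p)<0.0004$ if $|p-1/2|\geq0.15$.

\subsection{The cost in length and sample size}
\begin{corollary}\label{cor1}
Fix $p\in(0,1)\setminus\{1/2\}$. Then $E_p(L_T)=E_p(L_A)+\Psi_n(p)n^{-1}+O(n^{-3/2})$. As $d\to0$, the smallest sample size $n_T$ for which $E_p(L_T)\leq d$ satisfies
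\[
\Big|n_T-\frac{4z^2pq}{d^2}-\frac1d\Big|\leq\frac{2\varepsilon(p)}d+O(1).
\]
\end{corollary}

The corresponding sample sizes are $4z^2pq/d^2+O(1)$ for the approximate intervals and $4z^2pq/d^2+2/d+O(1)$ for the Clopper--Pearson interval. For $d=0.05$, the leading term of the cost thus drops from 40 observations to about 20, unless $p$ is close to $1/2$.

\section{The shortest exact intervals}\label{shortest}
An exact interval can be shortened at one value of $p$ at the expense of other values \citep{pr}. Optimality must therefore refer to an average or to a maximum over $p$. We treat both.

\subsection{Mean expected length}
For a prior density $h$ on $[0,1]$, let
\[
\bar L_n(h)=\inf_C\int_0^1E_p|C(X)|\,h(p)\,dp .
\]
Let $\zeta(s,a)$ be the Hurwitz zeta function.

\begin{theorem}\label{thm2}
Let $h\in C^2[0,1]$. Whether the infimum is taken over all exact sets or over all exact intervals,
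\[\begin{split}
\bar L_n(h)={}&2zn^{-1/2}\int_0^1(pq)^{1/2}h(p)\,dp+\frac1{2n}\\
&+n^{-5/4}\Big\{\sqrt{\tfrac2z}\;h(\tfrac12)\,\zeta\big(-\tfrac12,1-g(z\sqrt n)\big)-\frac{4\sqrt z}3\int_0^1(pq)^{3/4}|h'(p)|\,dp\Big\}+o(n^{-5/4}).
\end{split}\]
\end{theorem}

The last integral arises because rounding up leaves some coverage unused. An optimal interval spends it on moving towards values of $p$ with higher prior density. Since $h$ may be concentrated on an arbitrarily short range, the theorem shows that the constant $1/2$ is optimal everywhere.

\begin{corollary}\label{cor2}
For every sequence $C_n$ of exact confidence sets and all $0<a<b<1$,
\[
\liminf_{n\to\infty}\ \sup_{a\leq p\leq b}n\big\{E_p|C_n(X)|-2zn^{-1/2}(pq)^{1/2}\big\}\geq\frac12 .
\]
If $h\in C^2[0,1]$ has compact support in $(0,1)$, the intervals of Section \ref{other} have mean expected length $\bar L_n(h)+o(n^{-1})$.
\end{corollary}

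\subsection{Maximum expected length}
When nothing is known about $p$, the relevant quantity is
\[
R_n=\inf_C\ \sup_{0\leq p\leq1}E_p|C(X)| .
\]
Let $\mathcal F$ be the class of absolutely continuous probability densities $f$ on $\mathbb R$ with finite second moment and finite Fisher information $\mathcal I(f)=\int f'^2/f$. For real $\theta$, put
\[
H_\theta(y,v)=\lceil\theta+2z(v^2-y^2)\rceil-\theta,
\]
\begin{equation}\label{lambda}
J_\theta(f)=\int_{-\infty}^\infty\inf_{v\in\mathbb R}\big\{H_\theta(y,v)f(y)+zvf'(y)\big\}\,dy,\qquad\Lambda(\theta)=\sup_{f\in\mathcal F}J_\theta(f).
\end{equation}

\begin{theorem}\label{thm3}
Whether the infimum is taken over all exact sets or over all exact intervals,
\[
R_n=zn^{-1/2}+\Lambda(z\sqrt n)\,n^{-1}+o(n^{-1}).
\]
The function $\Lambda$ is continuous, has period $1$ and satisfies $-z\leq\Lambda(\theta)\leq g(\theta)-z$. It equals $-z$ if and only if $\theta$ is an integer.
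\end{theorem}

In particular, $n(R_n-zn^{-1/2})$ does not converge, and $\max\Lambda<1-z$. At the 95\,\% level the coefficient of $n^{-1}$ lies between about $-1.96$ and $-0.96$. At $p=1/2$, the same coefficient is $1$ for the Clopper--Pearson interval and $0$ for the approximate intervals.

In (\ref{lambda}), $y$ stands for $n^{1/4}(p-1/2)$, $f$ for a prior on that scale, and $n^{1/4}v$ for a displacement of the acceptance region. The choice $v=y$ corresponds to centring the interval at the minimax point estimator $(X+\sqrt n/2)/(n+\sqrt n)$ of \citet{hl}. Without the ceiling, (\ref{lambda}) would be a Fisher information problem of the kind that governs second-order minimax point estimation \citep{le,bi}, and its value would be $-z$. The term $\Lambda+z$ is thus due to discreteness.

\subsection{Sample size determination}
\begin{corollary}\label{cor3}
Let $h\in C^2[0,1]$. Let $n_h$ and $n_*$ be the smallest sample sizes for which some exact interval has, respectively, mean expected length at most $d$ and maximum expected length at most $d$. As $d\to0$,
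\[
n_h=\frac{4z^2}{d^2}\Big(\int_0^1(pq)^{1/2}h(p)\,dp\Big)^2+\frac1d+O(d^{-1/2})
\]
and, for all sufficiently small $d$,
\[
\frac{z^2}{d^2}-\frac{2z+o(1)}d\leq n_*\leq\frac{z^2}{d^2}-\frac{2(z-1)}d .
\]
\end{corollary}

To control the maximum, the Clopper--Pearson interval needs at least $z^2/d^2+2/d+O(1)$ observations, so at least $2z/d+O(1)$ of them can be saved. The three approximate intervals need at least $z^2/d^2+O(1)$ observations, which exceeds $n_*$ for small $d$ whenever $z>1$.

\section{Discussion}\label{disc}

\subsection{Exact coverage or equal tails?}
\citet{th} restricted his study to the Clopper--Pearson interval because shorter exact intervals appeared to lose nestedness, connectedness or strict monotonicity in $\alpha$. These three properties do not force the cost $n^{-1}$. Average the Blaker and Clopper--Pearson limits with weights $1-n^{-1}$ and $n^{-1}$. The resulting interval contains the Blaker interval, so it is exact. It is nested, and its limits are strictly monotone in $\alpha$ whenever the Clopper--Pearson limits are. By (\ref{cplen}) and (\ref{tlen}), its expected length is within $O(n^{-2})$ of that of the Blaker interval.

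This interval is not equal-tailed, and it inherits the discontinuities in $\alpha$ described by \citet{tz}. In view of their optimality result, half of the Clopper--Pearson cost pays for exact coverage and the other half for controlling each tail separately.

\subsection{Conclusions}
Averaged over any smooth prior, the unavoidable cost of exactness is $(2n)^{-1}$ in length and $1/d$ in sample size, and intervals already in use attain this cost. For maximum expected length, the best exact intervals are shorter than the standard approximate ones. That gain comes from shrinkage towards $1/2$, which could also be applied to approximate intervals.

The results are asymptotic for fixed $\alpha$, and we have not assessed their accuracy for small $n$. The intervals constructed for Theorems \ref{thm2} and \ref{thm3} serve to show that the bounds are sharp, and they need not be nested. We do not know a closed form for $\Lambda$ at non-integer arguments.

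\appendix
\section*{Appendix: Proofs}
Below, $K$ is a constant that may change between occurrences and $\sigma_0$ is a sufficiently large constant. Constants may depend on $\alpha$ and on functions and compact sets that have been fixed, but not on $n$, $t$ or $x$. A \emph{block} is a set of consecutive integers, and $|A|$ is the cardinality of a finite set $A$. We write
\[
\sigma=\sigma(t)=\sqrt{nt(1-t)},\qquad w=w(t)=2z\sigma(t),\qquad u_x=(x-nt)/\sigma .
\]
Three classical estimates hold uniformly for $\sigma\geq\sigma_0$. Stirling's formula gives, for $|u_x|\leq\log\sigma$,
\begin{equation}\label{local}
P_t(X=x)=\frac{\phi(u_x)}\sigma\exp\Big\{\frac{(1-2t)(u_x^3-3u_x)}{6\sigma}+O\Big(\frac{1+u_x^4}{\sigma^2}\Big)\Big\}.
\end{equation}
With $s=u_x+1/(2\sigma)$ we have \citep[Chapter VII]{us}
\begin{equation}\label{edge}
P_t(X\leq x)=\Phi(s)+\frac{1-2t}{6\sigma}(1-s^2)\phi(s)+O(\sigma^{-2}).
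\end{equation}
Bernstein's inequality gives $P_t(|u_X|>\log\sigma)\leq\sigma^{-2}$.

Let $\xi$ be uniform on $(-1/2,1/2)$ and independent of $X$, and let $Z\sim N(0,1)$. The tail bound and (\ref{local}) imply that, in total variation distance,
\begin{equation}\label{tv}
d_{TV}(X+\xi,\ nt+\sigma Z)=O(\sigma^{-1}).
\end{equation}

\begin{lemma}\label{block}
Let $B$ be a block of $m$ integers with midpoint $nt+c$, where $m-w=O(1)$ and $c=O(\sqrt\sigma)$. For $\sigma\geq\sigma_0$,
\[
P_t(X\in B)=1-\alpha+\frac{\phi(z)}\sigma\Big\{m-w-\frac{zc^2}\sigma+O\Big(\frac{1+|c|}\sigma\Big)\Big\}.
\]
\end{lemma}

\begin{proof}
Apply (\ref{edge}) at the points $s\pm(z+e)$, where $s=c/\sigma$ and $e=(m-w)/(2\sigma)$. The normal terms give
\[
\Phi(z+e+s)+\Phi(z+e-s)-1=1-\alpha+\phi(z)(2e-zs^2)+O(\sigma^{-2}).
\]
Since $(1-s^2)\phi(s)$ is even, the skewness terms contribute $O(|s|/\sigma)$.
\end{proof}

\begin{lemma}\label{length}
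Fix $\delta>0$, let $\hat p=x/n\in[\delta,1-\delta]$ and put $\omega_\pm=w(\hat p)\pm z^2(1-2\hat p)$. When $X=x$,
\[
nL_T=w(\hat p)+\tfrac12\{g(\omega_+)+g(\omega_-)\}+r,
\]
where $r=O(1)$. There is a $K$ such that $r=O(n^{-1/2})$ if both $\|\omega_\pm\|>Kn^{-1/2}$.
\end{lemma}

\begin{proof}
In all three cases $P_t(X=x)\leq T_t(x)\leq e^{-2n(t-\hat p)^2}$, by the inequalities of Hoeffding and Pinsker. Hence $x\in A(t)$ implies $(n+1)e^{-2n(t-\hat p)^2}>\alpha$, and we may assume that $t\in[\delta/2,1-\delta/2]$. Each $T_t$ is unimodal in $x$, so its upper level sets, including $A(t)$, are blocks.

For the Sterne, Blaker and likelihood ratio methods respectively, let $\nu$ be $(z^2-3)/6$, $(z^2-1)/6$ and $z^2/6$, and let $S_t$ be
\[
\sigma\{-2\log(\sqrt{2\pi}\,\sigma T_t)\}^{1/2},\qquad\tfrac12-\sigma\Phi^{-1}(T_t),\qquad\sigma(-2\log T_t)^{1/2}.
\]
These are decreasing functions of $T_t$. Put $x_t=nt+\nu(1-2t)$. If $|x-nt|=z\sigma+O(1)$, then
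\[
S_t(x)=|x-x_t|+O(\sigma^{-1}).
\]
In the first two cases this follows from (\ref{local}) and (\ref{edge}). In the third it follows from the Taylor expansion $-2\log T_t(x)=u_x^2-(1-2t)u_x^3/(3\sigma)+O(\sigma^{-2})$.

For such $x$, the block $B=\{x':T_t(x')>T_t(x)\}$ therefore consists of the integers strictly between $x$ and a point $2x_t-x+O(\sigma^{-1})$. Thus $|B|=\lceil2|x-x_t|+\epsilon\rceil-1$ with $\epsilon=O(n^{-1/2})$. Now $x\in A(t)$ if and only if $P_t(X\in B)<1-\alpha$. By Lemma \ref{block} this means that $|B|<w+\epsilon'$, where $\epsilon'=O(n^{-1/2})$. Consequently
\begin{equation}\label{accept}
x\in A(t)\iff2|x-x_t|+\epsilon\leq\lceil w(t)+\epsilon'\rceil ,
\end{equation}
where $\epsilon$ and $\epsilon'$ depend on $x$ and $t$. As $A(t)$ is a block, (\ref{accept}) extends to all $x$.

Now fix $x$ and put $t_\pm=\hat p\pm w(\hat p)/(2n)+(z^2/2-\nu)(1-2\hat p)/n$. For $t=t_\pm+O(n^{-1})$, Taylor expansion gives
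\[
w(t)=\omega_\pm+O(n^{-1/2}),\qquad2|x-x_t|=\omega_\pm\pm2n(t-t_\pm)+O(n^{-1/2}).
\]
The functions $2(x_t-x)\mp w(t)$ increase in $t$ at rate $2n+O(\sqrt n)$. By (\ref{accept}), the confidence set thus agrees with $[t_-,t_+]$ outside $O(n^{-1})$-neighbourhoods of $t_\pm$. Since $n(t_+-t_-)=w(\hat p)$, we get $r=O(1)$. If $\|\omega_\pm\|>Kn^{-1/2}$, the ceiling in (\ref{accept}) equals $\lceil\omega_\pm\rceil$ in these neighbourhoods, and the condition there reads $\pm2n(t-t_\pm)\leq g(\omega_\pm)+O(n^{-1/2})$. This proves the second claim, both for the set and for its convex hull.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
For small $\delta$, the event $\hat p\notin[\delta,1-\delta]$ has exponentially small probability and can be ignored. Let $Z_n=(X-np)/\sigma(p)$ and $\ell_\pm(s)=w(p)+z(q-p)(s\pm z)$. By Taylor expansion,
\[
E_pw(\hat p)=w(p)+O(n^{-1/2}),\qquad\omega_\pm=\ell_\pm(Z_n)+O\big((1+Z_n^2)n^{-1/2}\big).
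\]
Let $\mathcal B$ be the event that $\|\ell_\pm(Z_n)\|\leq K(1+Z_n^2)n^{-1/2}$ for at least one sign, with $K$ large. Outside $\mathcal B$, the second claim of Lemma \ref{length} applies and no integer separates $\omega_\pm$ from $\ell_\pm(Z_n+\xi/\sigma(p))$. Using (\ref{tv}), we obtain
\begin{equation}\label{smooth}
nE_p(L_T)=w(p)+\tfrac12E\{g(\ell_+(Z))+g(\ell_-(Z))\}+O\big(n^{-1/2}+P_p(\mathcal B)\big).
\end{equation}
If $p=1/2$, then $\ell_\pm\equiv z\sqrt n$ and Markov's inequality gives $P_p(\mathcal B)=O(n^{-1/2}/\|z\sqrt n\|)$, as required.

Let $p$ be bounded away from $0$, $1/2$ and $1$. As $Z_n$ runs through its values in $[j,j+1)$, $\ell_\pm(Z_n)$ crosses an interval of bounded length in steps of exact order $n^{-1/2}$. So $O(1+j^2)$ of these values belong to $\mathcal B$. By Stirling's formula and Pinsker's inequality, each has probability at most $Kn^{-1/2}e^{-j^2/K}$. Summing over $j$ gives $P_p(\mathcal B)=O(n^{-1/2})$.

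Finally, $g(s)=1/2+\sum_{k\geq1}\sin(2\pi ks)/(\pi k)$ for $s\notin\mathbb Z$, and the partial sums are uniformly bounded. Taking expectations term by term shows that the middle term of (\ref{smooth}) is $\Psi_n(p)$.
\end{proof}

The lower bounds must cover acceptance regions that are not blocks. The next lemma is a quantitative form of the Neyman--Pearson argument. It bounds how far a region can be displaced in terms of its excess size.

\begin{lemma}\label{stab}
Let $\sigma\geq\sigma_0$ and $P_t(X\in A)\geq1-\alpha$. Put $A'=\{x\in A:|u_x|\leq\log\sigma\}$ and $\Delta=\max(|A'|-w,0)$. Then, with $K$ depending only on $\alpha$,
\begin{enumerate}
\item[(a)] $|A'|\geq w-K/\sigma$,
\item[(b)] $\big|\sum_{A'}u_x\big|\leq2\sqrt{z\sigma\Delta}+K(1+\Delta)\log\sigma$,
\item[(c)] $\big|\sum_{A'}u_x^2-2z^3\sigma/3\big|\leq K(1+\Delta)\sqrt\sigma\log^2\sigma$.
\end{enumerate}
\end{lemma}

\begin{proof}
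We only consider $x$ with $|u_x|\leq\log\sigma$. Let $\rho(x)=\sigma P_t(X=x)/\phi(z)$, $B=\{x:\rho(x)\geq1\}$ and $r_x=\big||u_x|-z\big|$. By (\ref{local}), $\rho(x)=e^{(z^2-u_x^2)/2}+O(\sigma^{-1})$. Hence $B$ is a block with endpoints $nt\pm z\sigma+O(1)$ and, for some constant $\kappa>0$,
\begin{equation}\label{rho}
|1-\rho(x)|\geq\kappa\min(r_x,1)-K/\sigma,\qquad|1-\rho(x)|\geq zr_x-Kr_x^2-K/\sigma .
\end{equation}
Lemma \ref{block} gives $\sum_B(1-\rho)=w-\sigma(1-\alpha)/\phi(z)+O(\sigma^{-1})$. Since $P_t(X\in A')\geq1-\alpha-\sigma^{-2}$,
\[
D:=\sum_{A'\triangle B}|1-\rho|=\sum_{A'}(1-\rho)-\sum_B(1-\rho)\leq|A'|-w+K/\sigma .
\]
This proves (a) and shows that $D\leq\Delta+K/\sigma$.

There are $O(\sqrt\sigma)$ points with $r_x\leq\sigma^{-1/2}$, and by (\ref{rho}) all other points have $|1-\rho|\geq\kappa\sigma^{-1/2}/2$. So $|A'\triangle B|\leq K(1+\Delta)\sqrt\sigma$. As $\sum_Bu_x^2=2z^3\sigma/3+O(1)$, (c) follows.

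For (b), let $Q=\{x\notin B:u_x>0\}\cup\{x\in B:u_x<0\}$ and let $\sigma^{-1}\leq\gamma\leq\kappa/(2\log\sigma)$. Then
\[
\gamma\Big(\sum_{A'}u_x-\sum_Bu_x\Big)\leq D+\sum_Q\big(\gamma|u_x|-|1-\rho(x)|\big)_+ .
\]
By the first bound in (\ref{rho}), a term of the last sum can be positive only if $r_x<1$, and then only if $r_x\leq K\gamma$. By the second bound, the term is then at most $z(\gamma-r_x)+K\gamma^2+K/\sigma$. In each of the two parts of $Q$, the $j$th point from the adjacent endpoint of $B$ has $r_x=j/\sigma+O(\sigma^{-1})$. With $\gamma_1=\gamma+K\gamma^2+K/\sigma$, the sum is therefore at most $2z\sum_{j\geq1}(\gamma_1-j/\sigma)_+\leq z\sigma\gamma_1^2$. Since $\sum_Bu_x=O(1)$,
\[
\sum_{A'}u_x\leq\Delta/\gamma+z\sigma\gamma+K(\sigma\gamma^2+1).
\]
If $\gamma=\sqrt{\Delta/(z\sigma)}$ is in the permitted range, the right side is at most $2\sqrt{z\sigma\Delta}+K(1+\Delta)$. If this value is too small, $\gamma=\sigma^{-1}$ gives the bound $K$. If it is too large, $\gamma=\kappa/(2\log\sigma)$ gives the bound $K(1+\Delta)\log\sigma$. The same argument with left and right exchanged bounds $-\sum_{A'}u_x$.
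\end{proof}

Both remaining theorems use the identity of \citet{gh} and \citet{pr}. Let $h\geq0$, $U_x\sim Beta(x+1,n-x+1)$ and $M(x)=Eh(U_x)$. By Fubini's theorem,
\begin{equation}\label{pratt}
(n+1)\int_0^1E_p|C(X)|\,h(p)\,dp=\int_0^1\sum_{x\in A(t)}M(x)\,dt .
\end{equation}
Replacing $n+1$ by $n$ changes the lengths of interest by $O(n^{-3/2})$, which is negligible. We also note that for $t=1/2+n^{-1/4}y\in[0,1]$,
\begin{equation}\label{wy}
-4zy^2\leq w(t)-z\sqrt n\leq-2zy^2,\qquad w(t)-z\sqrt n\to-2zy^2\ \text{ for fixed }y.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm2}]
Let $\beta(t)=2\sqrt z\,\sigma^{3/2}|h'(t)|/n=2\sqrt z\,n^{-1/4}\{t(1-t)\}^{3/4}|h'(t)|$ and $\epsilon_n=n^{-1/2}\log^3n$. We show that the infimum of (\ref{pratt}) is
\begin{equation}\label{target}
\int_0^1h\lceil w\rceil\,dt-\frac23\int_0^1\beta\,dt+o(n^{-1/4}),
\end{equation}
and then expand the first integral.

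\emph{Step 1: preliminaries.} The set where $\sigma<\sigma_0$ has measure $O(n^{-1})$. On the remaining set, $m_\pm=\lceil w\pm K/\sigma\rceil$ differs from $\lceil w\rceil$ by at most one, and only where $\|w\|=O(1/w)$. With $N=z\sqrt n$ we have $|dt|=w\,dw/(2N\sqrt{N^2-w^2})$ on each half of $[0,1]$. An integer $k\leq N-1$ therefore contributes $O(N^{-1}(N^2-k^2)^{-1/2})$ to the measure of this exceptional set, and the larger integers together contribute $O(N^{-1})$. Summing,
\begin{equation}\label{ceil}
\int_{\sigma\geq\sigma_0}hm_\pm\,dt=\int_0^1h\lceil w\rceil\,dt+O(n^{-1/2}).
\end{equation}
If $F$ is integrable and $\eta$ is bounded with period $1$, then
\begin{equation}\label{fejer}
\int_0^1F(t)\,\eta(w(t))\,dt\to\int_0^1F\int_0^1\eta .
\end{equation}
This is the Riemann--Lebesgue lemma for periodic functions, after the substitution $s=w/\sqrt n$ on each half of $[0,1]$.

Since $EU_x=x/n+O(n^{-1})$ and $\mathrm{Var}\,U_x=O(n^{-1})$, we have $M(x)=h(x/n)+O(n^{-1})$. So any set $A'$ of points with $|u_x|\leq\log\sigma$ satisfies
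\begin{equation}\label{sumM}
\sum_{A'}M(x)=h(t)|A'|+\frac{\sigma h'(t)}n\sum_{A'}u_x+O(\epsilon_n).
\end{equation}
Finally, $0\leq h(t)-s|h'(t)|+Ks^2$ for $0\leq s\leq t(1-t)$, because $h\geq0$. Taking $s$ to be a small multiple of $t(1-t)|h'(t)|$ gives $t(1-t)h'(t)^2\leq Kh(t)$. Hence $\beta^2\leq Kn^{-1/2}h$ and $\sigma|h'|/n\leq K\sqrt{h/n}$.

\emph{Step 2: lower bound for sets.} We claim that for any exact set and $\sigma\geq\sigma_0$,
\begin{equation}\label{low}
\sum_{A(t)}M(x)\geq hm_--\beta\sqrt{g(w)}-O(\epsilon_n).
\end{equation}
If $h(t)<n^{-1}\log^3n$ this is trivial, since then $hm_-=O(\epsilon_n)$. Otherwise apply Lemma \ref{stab} to $A(t)$. By (a), $|A'|=m_-+j$ with $j\geq0$, and so $\Delta\leq g(w)+j$. By (b) and (\ref{sumM}), the left side of (\ref{low}) is at least
\[
hm_--\beta\sqrt{g(w)}+\big(hj-\beta\sqrt j-Kj\sqrt{h/n}\,\log n\big)-O(\epsilon_n).
\]
For large $n$ the bracket is at least $hj/2-\beta\sqrt j\geq-\beta^2/(2h)\geq-Kn^{-1/2}$, which proves (\ref{low}). Integrating, and using (\ref{ceil}), (\ref{fejer}) and $\int_0^1\sqrt g=2/3$, we obtain (\ref{target}) as a lower bound.

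\emph{Step 3: attainment by intervals.} Let $\chi$ be smooth with compact support in $(0,1)$ and $|\chi|\leq1$. Let $\eta$ be smooth with period $1$, vanish near the integers and satisfy $0\leq\eta<\sqrt g$ off the integers. Put
\[
c(t)=-\chi(t)\,\eta(w(t))\sqrt{\sigma/z},\qquad b_\pm(t)=nt+c(t)\pm m(t)/2 .
\]
Here $m=m_+$, with $K$ large, if $\sigma\geq\sigma_0$, and $m=\lceil2\sigma_0/\sqrt\alpha\rceil$ otherwise. Let $A(t)$ consist of the outcomes in $(b_-(t),b_+(t)]$.

These regions are exact for large $n$. If $\sigma<\sigma_0$, then $c=0$ and Chebyshev's inequality applies. Otherwise $A(t)$ is a block of $m_+$ integers with midpoint within $1/2$ of $nt+c$. When $c=0$, the expression in braces in Lemma \ref{block} is nonnegative because $m_+-w\geq K/\sigma$. When $c\neq0$, it is at least $g(w)-\eta(w)^2-O(n^{-1/4})$, and $g-\eta^2$ is bounded away from zero on the support of $\eta$.

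To obtain intervals, replace $b_+(t)$ by $\sup_{s\leq t}b_+(s)$ and $b_-(t)$ by $\inf_{s\geq t}b_-(s)$. The regions grow and their limits become nondecreasing, so each $C(x)$ is an interval. We check that this costs little. Since $c'=O(n^{3/4})$, the function $nt+c(t)$ has derivative at least $n/2$. The step function $m$ has $O(\sqrt n)$ jumps and satisfies $|m(s)-m(t)|\leq K+2z\sqrt{n|s-t|}$. The limits therefore change only within distance $O(n^{-1})$ of a jump, and there only by $O(1)$. So (\ref{pratt}) increases by $O(n^{-1/2})$.

By (\ref{sumM}), the original regions satisfy
\[
\sum_{A(t)}M(x)=hm_+-\chi\,\mathrm{sgn}(h')\,\beta\,\eta(w)+O(\epsilon_n)
\]
for $\sigma\geq\sigma_0$. Integrate and use (\ref{ceil}) and (\ref{fejer}). As $\chi$ and $\eta$ can be taken arbitrarily close in $L^1$ to $\mathrm{sgn}(h')$ and $\sqrt g$, (\ref{target}) is also an upper bound.

\emph{Step 4: the rounding term.} We have $\int h\lceil w\rceil=\int hw+1/2+\int h\{g(w)-1/2\}$. Fix $Y>0$. On each part of $\{|t-1/2|\geq Yn^{-1/4}\}$, the function $1/w'$ is monotone and bounded by $Kn^{-1/4}/Y$. As $g-1/2$ has a bounded antiderivative, integration by parts shows that this set contributes $O(n^{-1/4}/Y)$ to the last integral.

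Consider a subsequence along which $z\sqrt n\to a\in(0,1]$ modulo $1$. By (\ref{wy}) and dominated convergence, the remaining set contributes
\[
n^{-1/4}h(\tfrac12)\int_{-Y}^Y\{g(a-2zy^2)-\tfrac12\}\,dy+o(n^{-1/4}).
\]
For $-1<s<0$ and $0<a\leq1$ we have $\zeta(s,a)=-s\int_0^\infty\{g(a-u)-1/2\}u^{-s-1}du$ \citep[Section 25.11]{nist}. Substituting $u=2zy^2$, the integral over $[-Y,Y]$ thus tends to $\sqrt{2/z}\,\zeta(-1/2,a)$ as $Y\to\infty$. The identity $\zeta(-1/2,a)=\sqrt a+\zeta(-1/2,a+1)$ shows that this limit is continuous in $a$ modulo $1$. Every subsequence has a further subsequence of the kind considered, and the theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}]
For $f\in\mathcal F$ put $v_f=-f'/(4f)$ on $\{f>0\}$; elsewhere $f'=0$ almost everywhere. Completing the square gives
\begin{equation}\label{JG}
J_\theta(f)=\int G_\theta(y,v_f(y))f(y)\,dy-2z\int y^2f(y)\,dy-\frac z8\,\mathcal I(f),
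\end{equation}
where
\[
G_\theta(y,b)=\inf_v\big\{g\big(\theta+2z(v^2-y^2)\big)+2z(v-b)^2\big\}\in[0,1].
\]
Only $v$ with $2z(v-b)^2\leq1$ matter in this infimum, so $G_\theta$ is continuous in $b$.

In Steps 1--3 we fix $\theta$ and let $n\to\infty$ along a sequence with $z\sqrt n=k_n+\theta+o(1)$, $k_n\in\mathbb Z$. We show that $nR_n-z\sqrt n\to\Lambda(\theta)$. Throughout, $y=n^{1/4}(t-1/2)$.

\emph{Step 1: lower bound for sets.} We show that $\liminf(nR_n-z\sqrt n)\geq J_\theta(f)$ for $f\in\mathcal F$. Let $f_\epsilon$ be the convolution of $f$ with a logistic density of scale $\epsilon$. Then $\mathcal I(f_\epsilon)\leq\mathcal I(f)$ by the Cauchy--Schwarz inequality, and the second moments converge as $\epsilon\to0$. Also $f_\epsilon\to f$ and $f_\epsilon'\to f'$ in $L^1$, and hence almost everywhere along a subsequence. Along it, (\ref{JG}) and Fatou's lemma give $\liminf J_\theta(f_\epsilon)\geq J_\theta(f)$. We may therefore assume that, like $f_\epsilon$, the density $f$ is positive and smooth with $|f^{(j)}|\leq Kf$ for $j\leq3$.

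Use (\ref{pratt}) with $h(p)=n^{1/4}f(n^{1/4}(p-1/2))$, whose integral over $[0,1]$ is at most one. Let $t\in[1/4,3/4]$, $s=\sqrt{t(1-t)}$, $|u_x|\leq\log\sigma$ and $\delta=n^{1/4}(U_x-t)$. Then
\[
E\delta=n^{-1/4}su_x+O(n^{-3/4}),\qquad E\delta^2=n^{-1/2}s^2(1+u_x^2)+O(n^{-1}\log n).
\]
Since $U_x$ is a uniform order statistic, Hoeffding's inequality shows that $\sqrt n(U_x-x/n)$ has uniformly sub-Gaussian tails. Hence $E|\delta|^3e^{K|\delta|}=O(n^{-3/4}\log^3n)$. As $|f'''(y+\delta)|\leq Kf(y)e^{K|\delta|}$, Taylor's formula at $y$ gives
\[
n^{-1/4}M(x)=f+n^{-1/4}su_xf'+\tfrac12n^{-1/2}s^2(1+u_x^2)f''+O(fn^{-3/4}\log^3n).
\]
For any sequence of exact sets, put $Q_n(y)=n^{-1/4}\sum_{A(t)}M(x)-z\sqrt nf(y)$. Summing over $A'$ and using Lemma \ref{stab}, we get
\begin{equation}\label{Q}
Q_n\geq(|A'|-z\sqrt n)f-2s^{3/2}\sqrt{z\Delta}\,|f'|+s^3(z+z^3/3)f''-Kn^{-1/4}(\log n)^4(1+\Delta)f .
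\end{equation}
By (\ref{wy}), $|A'|-z\sqrt n\geq\Delta-1-4zy^2$. So for large $n$,
\begin{equation}\label{dom}
Q_n(y)\geq\{\Delta/2-K(1+y^2)\}f(y).
\end{equation}

Fix $y$ and take a subsequence along which $Q_n(y)$ tends to its lower limit. If that limit is finite, $\Delta$ is bounded by (\ref{dom}), so we may assume that the integer $|A'|-k_n$ is a constant $k$. By (\ref{wy}), $|A'|-w\to k-\theta+2zy^2$, which is nonnegative by Lemma \ref{stab}(a). Write this number as $2zv^2$, choosing the sign so that $vf'(y)\leq0$. Then $H_\theta(y,v)=k-\theta$, $\Delta\to2zv^2$ and $s\to1/2$, so (\ref{Q}) gives
\[
\liminf Q_n(y)\geq H_\theta(y,v)f(y)+zvf'(y)+\tfrac18(z+z^3/3)f''(y).
\]
Let $Y_n=n^{1/4}/4$. By (\ref{pratt}),
\[
(n+1)\sup_pE_p|C(X)|-z\sqrt n\geq\int_{|y|\leq Y_n}Q_n\,dy-z\sqrt n\int_{|y|>Y_n}f\,dy .
\]
The last term tends to zero because $f$ has a finite second moment. Fatou's lemma applies by (\ref{dom}), and $\int f''=0$. The lower limit is thus at least $J_\theta(f)$.

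\emph{Step 2: construction of intervals.} Let $H^+(y,v)=\lfloor\theta+2z(v^2-y^2)\rfloor+1-\theta$. This function is upper semicontinuous, and
\begin{equation}\label{Hplus}
0<H^+(y,v)-2z(v^2-y^2)\leq1 .
\end{equation}
Call a pair $(V,W)$ of smooth functions on $\mathbb R$ \emph{feasible} if $V$ has compact support, $W$ equals a constant $W(\infty)$ outside a compact set, and $W(y)>H^+(y,V(y))$ for all $y$. The pair $(0,2)$ is an example. We claim that for finitely many feasible pairs $(V_i,W_i)$ and weights $\lambda_i>0$ with sum one, the infimum over intervals satisfies
\begin{equation}\label{mix}
\limsup(nR_n-z\sqrt n)\leq S:=\max_y\sum_i\lambda_i\{W_i(y)-zV_i'(y)\}.
\end{equation}
As randomisation is not allowed, we mix the pairs by switching rapidly between them as $t$ varies. This is the chattering device of control theory \citep{yo}.

With $S$ fixed, we may lower each $W_i$ far from the origin so that $W_i(\infty)\leq S-1$, since $H^+(y,0)\to-\infty$. Given $\delta>0$, choose smooth functions $\psi_i\geq0$ with period $1$, with sum one and with means within $\delta$ of $\lambda_i$. Choose them so that some $\psi_i$ equals one outside short transition zones. Let $\psi_0$ be smooth with period $1$, values in $[0,1]$ and mean at most $\delta$, and equal to one on these zones. Put
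\[
V(y,\tau)=\sum_{i\geq1}\psi_i(\tau)V_i(y),\qquad W(y,\tau)=\psi_0(\tau)+\sum_{i\geq1}\psi_i(\tau)W_i(y).
\]
Then $W>H^+(y,V)$ everywhere. In the transition zones this follows from (\ref{Hplus}) and the convexity of $v^2$. By upper semicontinuity and compactness, there is an $\epsilon>0$ such that
\begin{equation}\label{margin}
W\geq\lfloor\theta+2z(V^2-y^2)+\epsilon\rfloor+1-\theta+\epsilon\quad\text{for all }y,\tau .
\end{equation}
With bars denoting means over $\tau$, we have $\bar W-z\bar V'\leq S+O(\delta)$, where the constant depends only on the pairs.

For $t\in\mathbb R$ let $\tau=n^{5/8}t$ and
\[
e_\pm(t)=n^{1/4}V(y,\tau)\pm W(y,\tau)/2,\qquad b_\pm(t)=nt\pm z\sqrt n/2+e_\pm(t).
\]
Then $e_\pm=O(n^{1/4})$, $e_\pm'=O(n^{7/8})$ and $e_\pm''=O(n^{3/2})$. For large $n$ the functions $b_\pm$ are thus increasing bijections of $\mathbb R$. Define $C(x)=[b_+^{-1}(x),b_-^{-1}(x)]\cap[0,1]$, so that $A(t)$ consists of the outcomes in $[b_-(t),b_+(t)]$.

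We first verify exactness for large $n$. By (\ref{margin}), $b_+-b_-$ is at least the integer $k_n+\lfloor\theta+2z(V^2-y^2)+\epsilon\rfloor+1$. By (\ref{wy}), this integer is at least $w+2zV^2+\epsilon/2$. So $[b_-,b_+]$ contains a block of $\lceil w+2zV^2+\epsilon/2\rceil$ integers with midpoint $nt+n^{1/4}V+O(1)$. Since $V$ vanishes unless $y$ is bounded, $z(n^{1/4}V)^2/\sigma=2zV^2+o(1)$ uniformly. The expression in braces in Lemma \ref{block} is therefore at least $\epsilon/2-o(1)-O(\sigma^{-1/2})$, which is positive for $\sigma\geq\sigma_0$. If $\sigma<\sigma_0$, then $A(t)$ contains all outcomes within $z\sqrt n/3$ of $nt$, and Chebyshev's inequality applies.

Next we compute the length. Let $D_\pm(x)=x\mp z\sqrt n/2-nb_\pm^{-1}(x)=e_\pm(b_\pm^{-1}(x))$. Then
\[
n|C(x)|\leq z\sqrt n+D_+(x)-D_-(x),\qquad D_\pm=O(n^{1/4}),\qquad D_\pm''=O(n^{-1/2}).
\]
If $|x/n-1/2|>1/8$, then $D_+-D_-\leq1+\max_iW_i(\infty)\leq S$. Hence $nE_p|C(X)|\leq z\sqrt n+S+o(1)$ uniformly for $p\notin[1/4,3/4]$.

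Let $p\in[1/4,3/4]$ and write $\sigma=\sigma(p)$. Replacing $X$ by $X+\xi$ changes $E_pD_\pm(X)$ by $O(n^{-1/2})$. By (\ref{tv}), replacing $X+\xi$ by $np+\sigma Z$ changes it by a further $O(n^{-1/4})$. Now $ED_\pm(np+\sigma Z)/n$ is a difference of two means, which we write as the integral over $t$ of the difference of the distribution functions. Substituting $t=p\mp z/(2\sqrt n)+\sigma u/n$ gives
\[\begin{split}
ED_\pm(np+\sigma Z)&=\sigma\int\big\{\Phi(u+e_\pm(t)/\sigma)-\Phi(u)\big\}\,du\\
&=\int\big(n^{1/4}V\pm W/2\big)\phi(u)\,du+\frac{\sqrt n}{2\sigma}\int V^2\phi'(u)\,du+O(n^{-1/4}).
\end{split}\]
Here $y=y_p\mp zn^{-1/4}/2+\sigma n^{-3/4}u$ with $y_p=n^{1/4}(p-1/2)$, while $d\tau/du$ is of exact order $n^{1/8}$.

If $F$ is one of $V$, $W$ and $V^2$, then $F-\bar F$ is the third $\tau$-derivative of a function that is periodic in $\tau$ and has bounded derivatives. Three integrations by parts show that the integrals of $F-\bar F$ against $\phi$ and $\phi'$ are $O(n^{-3/8})$. We may thus replace each $F$ by $\bar F$. Expanding around $y_p$ and using $\int u\phi=\int\phi'=0$, we get
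\[
E_pD_\pm(X)=n^{1/4}\bar V(y_p)\pm\tfrac12\{\bar W(y_p)-z\bar V'(y_p)\}+O(n^{-1/8}),
\]
uniformly in $p$. Subtracting, and letting first $n\to\infty$ and then $\delta\to0$, proves (\ref{mix}).

\emph{Step 3: the bounds agree.} Let $\lambda$ be a real number not exceeding the left side of (\ref{mix}). We show that $\lambda\leq\Lambda(\theta)$. The functions $W-zV'$, for feasible $(V,W)$, are continuous on the compact space $\mathbb R\cup\{\infty\}$. By (\ref{mix}), their convex hull is disjoint from the open convex set of continuous functions with maximum less than $\lambda$. The Hahn--Banach and Riesz theorems give a probability measure $\mu$ on this space with $\int(W-zV')\,d\mu\geq\lambda$ for all feasible pairs.

For $V\in C_c^\infty(\mathbb R)$, the function $H^+(y,V(y))$, given the value $-\infty$ at $\infty$, is upper semicontinuous. Its integral is therefore the infimum of $\int W\,d\mu$ over feasible $W$. Thus
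\begin{equation}\label{dual}
\int\{H^+(y,V(y))-zV'(y)\}\,d\mu\geq\lambda\qquad\text{for all }V\in C_c^\infty(\mathbb R).
\end{equation}
Taking $V=0$ shows that $\mu$ has no mass at $\infty$ and has a finite second moment. By (\ref{Hplus}), $\int(zV'-2zV^2)\,d\mu\leq1-\lambda$. Optimising over multiples of $V$ gives $(\int V'd\mu)^2\leq K\int V^2d\mu$.

We now argue as \citet{hu} did for Fisher information. The last inequality gives an $s\in L^2(\mu)$ with $-\int V'd\mu=\int Vs\,d\mu$ for all $V$. The distributional derivative of $\mu$ is then the finite measure $s\mu$. So $\mu$ has a density $f$, which is absolutely continuous with $f'=sf$. Hence $f\in\mathcal F$, and (\ref{dual}) becomes
\begin{equation}\label{dual2}
\int\{H^+(y,V)f+zVf'\}\,dy\geq\lambda\qquad\text{for all }V\in C_c^\infty(\mathbb R).
\end{equation}

Fix $\delta>0$, and consider $y$ such that $f(y)>0$, $f'(y)$ exists and $\theta-2zy^2\notin\mathbb Z$. If $\theta+2z(v^2-y^2)$ is an integer, then $v\neq0$, and a slight decrease of $|v|$ leaves $H_\theta(y,v)$ unchanged. There is therefore a rational $v$ with $\theta+2z(v^2-y^2)\notin\mathbb Z$ that comes within $\delta f(y)$ of the infimum in (\ref{lambda}). Let $v(y)$ be the first such number in a fixed enumeration of the rationals. This function is measurable, and $H^+(y,\cdot)$ is constant and equal to $H_\theta(y,\cdot)$ near $v(y)$. Moreover $2z(v-v_f)^2\leq1+\delta$, so $v\in L^2(\mu)$.

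Choose $V_j\in C_c^\infty(\mathbb R)$ tending to $v$ in $L^2(\mu)$ and $\mu$-almost everywhere. Then $\int V_j^2f\to\int v^2f$ and $\int V_jf'\to\int vf'$, and dominated convergence applies to the bounded difference in (\ref{Hplus}). Passing to the limit in (\ref{dual2}) gives $\lambda\leq J_\theta(f)+\delta$. Hence $\lambda\leq\Lambda(\theta)$. Together with Step 1, this shows that $nR_n-z\sqrt n\to\Lambda(\theta)$, both for sets and for intervals.

\emph{Step 4: properties of $\Lambda$.} Periodicity is clear. Taking $v=y$ in (\ref{lambda}) and using $\int yf'=-1$ gives $\Lambda(\theta)\leq g(\theta)-z$. For the $N(0,1/4)$ density $f$ we have $v_f(y)=y$ and $\mathcal I(f)=4$, so (\ref{JG}) gives
\[
\Lambda(\theta)\geq-z+\int G_\theta(y,y)f(y)\,dy\geq-z .
\]
If $\theta\notin\mathbb Z$, then $g$ is continuous and positive at $\theta$. In that case $G_\theta(y,y)>0$ for all $y$, and $\Lambda(\theta)>-z$. If $\theta\in\mathbb Z$, the two bounds give $\Lambda(\theta)=-z$.

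Since $z\sqrt n$ tends to infinity with increments tending to zero, every $\theta$ is a limit point of it modulo $1$. Let $\theta_j\to\theta$. By Steps 1--3 we can choose $n_j\to\infty$ such that $\|z\sqrt{n_j}-\theta_j\|\to0$ and $n_jR_{n_j}-z\sqrt{n_j}-\Lambda(\theta_j)\to0$. Applying Steps 1--3 to the sequence $n_j$ gives $\Lambda(\theta_j)\to\Lambda(\theta)$, so $\Lambda$ is continuous. Every sequence of sample sizes has a subsequence along which $z\sqrt n$ converges modulo $1$, and the expansion of $R_n$ follows.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor2}]
For the first claim, apply Theorem \ref{thm2} to a smooth density supported in $[a,b]$. For the second, Lemma \ref{length} shows that $nE_p(L_T)-w(p)$ is uniformly bounded on the support of $h$. A small neighbourhood of $1/2$ therefore contributes arbitrarily little to its mean. Elsewhere Theorem \ref{thm1} applies, the series (\ref{psi}) converges uniformly, and the integral of each of its terms against $h$ tends to zero by (\ref{fejer}).
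\end{proof}

\begin{proof}[Proof of Corollaries \ref{cor1} and \ref{cor3}]
The comparison of lengths follows from (\ref{alen}) and (\ref{tlen}). Every exact set has $\sum_x|C(x)|\geq1$, so the required sample sizes tend to infinity as $d\to0$. For $a>0$ and large $n$, the inequality $an^{-1/2}+bn^{-1}\leq d$ holds precisely when $n$ is at least a threshold $a^2/d^2+2b/d+O(1)$. Errors of order $O(n^{-3/2})$, $O(n^{-5/4})$ and $o(n^{-1})$ move this threshold by $O(1)$, $O(d^{-1/2})$ and $o(d^{-1})$, respectively. Apply this with $b=1/2\pm\varepsilon(p)$ for $n_T$, with $b=1/2$ for $n_h$, and with $b=-z$ and $b=\max\Lambda<1-z$ for $n_*$.
\end{proof}

\end{document}
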